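# Which Banach Spaces Admit Super-Relaxation? Bregman Projections, Martingales and a Uniformly Convex Counterexample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Relaxation is a basic tuning device of projection methods. In Hilbert space every parameter in $(0,2)$ is safe, and random parameters may even exceed $2$. In a Banach space the safe range depends on the Bregman potential, which the user is free to choose. We ask which spaces carry *any* potential that tolerates over-relaxation. We show that (i) this happens exactly when a linear averaging scheme is stable in the space; (ii) every UMD space carries such a potential, and therefore admits random relaxations above $2$; and (iii) superreflexivity is necessary but not sufficient. There is a uniformly convex space in which, for every potential and every $\lambda\in(1,2)$, cyclic projections onto some finite consistent family of half-spaces fail to converge. We also settle the question for Banach lattices and find the exact threshold for $L^p$.

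## 1 Introduction

Zhang et al. [1] propose to carry the super-relaxations ($\lambda_n>2$) of Combettes and Madariaga [2] from Hilbert space to Bregman projections in reflexive Banach spaces. This raises a prior question. A poor potential can be replaced, but the space usually comes with the problem. Can the space itself forbid over-relaxation?

Let $\Lambda(X)\in[1,2]$ be the supremum of the constant relaxations that preserve Bregman–Fejér monotonicity for some potential on $X$. It is an isomorphic invariant. Super-relaxation turns out to be available exactly when $\Lambda(X)>1$.

**Contributions.**

- **An exact criterion.** $\Lambda(X)$ is the stability threshold of relaxed block averaging of $X$-valued data. The criterion is linear and mentions no potential.
- **The place of super-relaxation in Banach space geometry.** We prove
$$\text{UMD}\ \Longrightarrow\ \Lambda(X)>1\ \Longrightarrow\ \text{superreflexive},$$
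and show that neither implication reverses.
- **Consequences for the algorithm.** Cyclic projections converge below the threshold and have periodic orbits above it. On $L^4$ and $L^{4/3}$ the threshold over all potentials is $1.4354\ldots$

## 2 Related Work

### 2.1 Relaxed projections

Under-relaxed Bregman projections are classical [3, §6.8]. In Hilbert space, [2] allows independent random relaxations with $\mathbb E[\lambda_n(2-\lambda_n)]\ge0$.

The template of [1] is described through Bregman projections, but its displayed step length does not depend on the potential. For $\phi(x)=cx^2/2$ on $\mathbb R$, that step is a projection relaxed by $\lambda_n/c$. Its descent inequality therefore cannot hold in the stated generality. We keep the assumptions of [1] on the space and potential, work with the exact projection, and use none of its theorems.

### 2.2 Approximate symmetry of Bregman distances

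The inequality $D_\phi(x,y)\le KD_\phi(y,x)$ says that the symmetry coefficient of [4] is positive. Kindermann [5] proved it for $\|\cdot\|_p^p$ on scalar and Hilbert-valued $L^p$. Nilsson and Giselsson [6] computed the coefficient for powers of Euclidean norms and certain sums. Our balance condition is a form of Benoist's quasisymmetric convexity [7], and estimates like Lemma A.1 are familiar in finite dimension.

### 2.3 Martingales, interpolation and trees

Our UMD proof combines a forward–backward martingale decomposition, in the spirit of Lyons–Zheng and [8], with the decoupling device of McConnell and Hitczenko [9, §4.4]. Deriving a norm from a martingale inequality goes back to Pisier [10].

Cheng and Wang [11] recently built a superreflexive space whose sphere does not embed uniformly in Hilbert space, using local seminorms on locally tree-like graphs. That is the closest construction to our counterexample. Ours uses Haagerup's kernels on trees, the index shift of the Lions–Peetre method and Maurey's sampling argument. The obstruction comes from twisting the norms by a counting quasimorphism of Brooks [12].

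### 2.4 Position relative to prior work

The results of [4–6] concern given potentials, whereas ours range over all potentials on a space. To our knowledge, it was not known whether every UMD space, or every uniformly convex space, has a potential with positive symmetry coefficient. The answers are yes and no, respectively.

## 3 Main Results

Throughout, $X$ is a real separable reflexive Banach space. A *potential* is a Legendre function $\phi$ whose gradient maps onto $X^*$. Notation is collected in Appendix A and the proofs are in Appendix C.

### 3.1 The Relaxation Threshold of a Space

**Algorithm 1 (Relaxed Bregman projections).** Start from $G_0\in\operatorname{int}\operatorname{dom}\phi$. At step $n$, take $\lambda_n>0$ and a closed half-space $H_n$ meeting $\operatorname{int}\operatorname{dom}\phi$. Set $G_{n+1}=T^{\lambda_n}_{H_n}G_n$, where
$$\nabla\phi(T_H^\lambda x)=(1-\lambda)\nabla\phi(x)+\lambda\nabla\phi(\Pi^\phi_Hx).$$

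Call $\lambda\in(1,2)$ *admissible* for $\phi$ if
$$D_\phi(z,T^\lambda_Hx)\le D_\phi(z,x)\tag{1}$$
for all such $H$ and all $x,z\in\operatorname{int}\operatorname{dom}\phi$ with $z\in H$. Let $\Lambda(\phi)$ be the supremum of the admissible values, or $1$ if there are none. Put $\Lambda(X)=\sup_\phi\Lambda(\phi)$.

**Algorithm 2 (Relaxed block averaging).** A *$\lambda$-move* acts on $x=(x_1,\dots,x_n)\in X^n$. It selects a block $B\subset\{1,\dots,n\}$, computes its mean $\bar x_B$, and replaces $x_a$ by $x_a+\lambda(\bar x_B-x_a)$ for each $a\in B$. Perform any finite sequence of such moves.

Write $\|x\|_{L^r}=(\frac1n\sum_a\|x_a\|^r)^{1/r}$.

**Theorem 3.1 (Exact criterion).** For $\lambda\in(1,2)$ the following are equivalent.

1. $\lambda$ is admissible for some potential on $X$.
2. There are $r,C\in[1,\infty)$ such that $\|Sx\|_{L^1}\le C\|x\|_{L^r}$ for all $n$, all $x\in X^n$ and all products $S$ of $\lambda$-moves.

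Moreover $\Lambda(X)=\Lambda(X^*)$. We have $\Lambda(X)>1$ if and only if $X$ has a finite-valued potential with positive symmetry coefficient.

### 3.2 UMD Spaces

The space $X$ is *UMD with constant $\beta$* if changing signs in a finite $X$-valued martingale difference sequence multiplies the $L^2$ norm of its sum by at most $\beta$.

**Theorem 3.2 (UMD suffices).** If $X$ is UMD with constant $\beta$, there is a norm with $\|x\|\le|||x|||\le2\|x\|$ such that $\lambda=1+1/(4\beta^2)$ is admissible for the potential $|||\cdot|||^2$.

### 3.3 Superreflexive Spaces

**Theorem 3.3 (Superreflexivity is necessary and not sufficient).**

1. If $\Lambda(X)>1$, then $X$ is superreflexive.
2. There is a separable uniformly convex space $X$ with $\Lambda(X)=1$.

## 4 Algorithmic Analysis

The threshold was defined through a Lyapunov inequality, but it also decides convergence.

**Theorem 4.1 (Convergence and cycling).** Let $\phi$ be a potential.

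1. Suppose $\Lambda(\phi)>1$. Let Algorithm 1 run cyclically through finitely many half-spaces with intersection $Z\ne\emptyset$. Then $G_n$ converges in norm, almost surely, to a point of $Z$ in either of these cases:
   - $\lambda_n\equiv\lambda\in(1,\Lambda(\phi))$;
   - the $\lambda_n$ are independent, equal to an arbitrary fixed $\bar\lambda>2$ with probability $\pi$ and to $1$ otherwise, where $\pi>0$ is small in terms of $\phi$ and $\bar\lambda$.
2. Suppose $\dim X\ge2$ and $\Lambda(\phi)<\lambda<2$. Then there are finitely many half-spaces, with a common point in $\operatorname{int}\operatorname{dom}\phi$, for which the cyclic iteration with $\lambda_n\equiv\lambda$ has a nonconstant periodic orbit.
3. Suppose $\Lambda(\phi)=1$. Then no random $\lambda$ with $\mathbb P(\lambda>1)>0$ satisfies (1) in expectation for all $H,x,z$.

Thus super-relaxed Bregman projections converge in every UMD space for a suitable potential. In the space of Theorem 3.3, parts 2 and 3 apply to every potential.

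## 5 Applications

### 5.1 Interpolation Spaces and Lattices

**Theorem 5.1.** Let $X$ be a closed real subspace of a complex interpolation space $[X_0,\mathcal H]_\theta$, with $\mathcal H$ Hilbert and $0<\theta<1$. Then $\sec^2(\pi\theta/4)$ is admissible for $\|\cdot\|^2$. Consequently, if $X$ is a Banach lattice, then $\Lambda(X)>1$ if and only if $X$ is superreflexive.

Bourgain [13] constructed superreflexive lattices that are not UMD, so UMD is not necessary.

### 5.2 Lebesgue Spaces

**Theorem 5.2.** For infinite-dimensional $L^p$ with $1<p<\infty$, $\Lambda(L^p)$ equals the threshold of the scalar potential $|t|^p$. In particular,
$$\Lambda(L^4)=\Lambda(L^{4/3})=\tfrac12\big(3+\sqrt3-\sqrt[4]{12}\big)=1.4354\ldots$$

## 6 Conclusion and Outlook

Whether Bregman projections can be over-relaxed is a property of the space, detected by linear averaging. It lies strictly between UMD and superreflexivity.

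**Outlook.** We have not decided convergence at the endpoint $\lambda=\Lambda(\phi)$, or the optimal dependence on $\beta$ in Theorem 3.2. The norm in that theorem comes from a compactness argument, and a computable one would be useful.

## Appendix A. Notation and Preliminaries

### A.1 Notation and Cited Facts

For a convex function $f$, write
$$f_p(h)=D_f(p+h,p)=f(p+h)-f(p)-\langle h,\nabla f(p)\rangle .$$
The Bregman projection $\Pi_H^\phi x$ minimizes $D_\phi(\cdot,x)$ over $H$. For $0<s<1$, call $f$ *$s$-balanced* if it is finite, continuous, convex and Gâteaux differentiable, and
$$f_p(-sh)\le f_p(h)\quad\text{for all }p,h.$$

We use the following published facts.

- **Legendre duality [14].** If $\phi$ is a potential, then $\psi=\phi^*$ is finite, continuous, strictly convex and Gâteaux differentiable, with $\nabla\psi=(\nabla\phi)^{-1}$. All the functions $\phi_p$ and $\psi_q$ are coercive.
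- **James and Enflo (see [10]).** A space is superreflexive if and only if, for each $\delta>0$, the dyadic martingales in its unit ball with all increments of norm at least $\delta$ have bounded length. Uniformly non-square spaces are superreflexive. Superreflexive spaces have equivalent uniformly convex norms.
- **Pisier [15].** The complexification of a superreflexive Banach lattice is isomorphic to some $[X_0,\mathcal H]_\theta$ with $\mathcal H$ Hilbert and $0<\theta<1$.

### A.2 Preliminary Results

**Lemma A.1 (Balanced functions).** Let $f$ be finite, continuous, convex and Gâteaux differentiable on a reflexive space, with $f_{p_0}$ coercive for some $p_0$.

1. If $f$ is $s$-balanced, then $D_f(y,x)\le KD_f(x,y)$ for all $x,y$, with $K=12/s^2$.
2. Suppose this inequality holds with some $K>1$. Then $f$ is a $K^{-2}$-balanced potential, $\nabla f$ is bounded on bounded sets, and
$$\|x\|-C\le f(x)\le C(1+\|x\|^{1+K}),\qquad f_p(th)\le t^{1+K}f_p(h)\quad(t\ge1).$$
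For each $R$ there is $c_R>0$ with $f_p(h)\ge c_R\|h\|^{1+K}$ whenever $\|p\|,\|h\|\le R$.
3. If $f$ is $s$-balanced, so is $f^*$.

*Proof.* (1) Let $g(t)=f_y(t(x-y))$, $\eta=s/(2+s)$ and $b=1-\eta$. Then $b+sb=1+\eta$, and convexity gives $g'(b)\le g(1)/\eta$. Balance at $b$ gives
$$\eta\,(g'(1)-g'(b))\le D_g(1+\eta,b)\le D_g(0,b)\le g(1)/\eta .$$
Hence $D_f(y,x)\le g'(1)\le(\eta^{-1}+\eta^{-2})g(1)\le12s^{-2}D_f(x,y)$.

(2) For $g(t)=f_p(th)$ we have $D_f(p,p+th)=tg'(t)-g(t)$, so
$$(1+1/K)\,g(t)\le tg'(t)\le(1+K)\,g(t).\tag{2}$$
Therefore $t^{1+1/K}g(1)\le g(t)\le t^{1+K}g(1)$ for $t\ge1$. The function $f_{p_0}$ is bounded on a small ball and is at least $1$ on a large sphere. It follows that $f$ is supercoercive with the stated growth. In particular, $\nabla f$ is onto and bounded on bounded sets.

Given $R$, choose $R'\ge R$ with $f_p(h)\ge1$ for $\|p\|\le R$ and $\|h\|=R'$. Then $f_p(h)\ge(\|h\|/R')^{1+K}$ for $\|h\|\le R'$. So $f$ is strictly convex and is a potential.

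Finally, let $h\ne0$, normalize $g(1)=1$, and choose $u>0$ with $g(-u)=1$. Then $D_g(1,-u)=(1+u)|g'(-u)|$ and $D_g(-u,1)=(1+u)g'(1)$. By (2),
$$(1+1/K)/u\le|g'(-u)|\le Kg'(1)\le K(1+K).$$
So $u\ge K^{-2}$, which is the balance claim.

(3) For $q=\nabla f(p)$ we have $(f_p)^*=(f^*)_q$. Conjugating $f_p(-s\,\cdot)\le f_p$ gives $(f^*)_q(-k/s)\ge(f^*)_q(k)$ for all $k$. ∎

**Lemma A.2 (One step).** Put $p=\Pi_H^\phi x$, $q=\nabla\phi(p)$ and $h=\nabla\phi(x)-q$. For $z\in H\cap\operatorname{dom}\phi$ and $\lambda>0$,
$$D_\phi(z,T_H^\lambda x)-D_\phi(z,x)\le\psi_q((1-\lambda)h)-\psi_q(h),\tag{3}$$
with equality at $z=p$. Every pair $(q,h)$ occurs. Hence $1+s$ is admissible for $\phi$ if and only if $\psi$ is $s$-balanced, if and only if $\phi$ is $s$-balanced.

*Proof.* Use $D_\phi(z,x)=\phi(z)+\psi(\nabla\phi(x))-\langle z,\nabla\phi(x)\rangle$. The left side of (3) equals the right side plus $\lambda\langle z-p,h\rangle$. This extra term is nonpositive by optimality of $p$.

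Given $q$ and $h\ne0$, take $p=\nabla\psi(q)$, $x=\nabla\psi(q+h)$ and $H=\{z:\langle z-p,h\rangle\le0\}$. The last equivalence is Lemma A.1(3). ∎

**Lemma A.3 (Moves detect balance).** A locally bounded $f:X\to\mathbb R$ is $s$-balanced if and only if no $1$-move and no $(1+s)$-move increases $\sum_af(x_a)$.

*Proof.* If $f$ is balanced, expand at $p=\bar x_B$. The linear terms sum to zero, and no remainder increases.

Conversely, $1$-moves give midpoint convexity, so $f$ is convex and continuous. Let $g$ be its restriction to a line and let $t$ be a point of differentiability. Apply a $(1+s)$-move to the block consisting of $t+u$ and $m$ copies of $t-u/m$. Letting $m\to\infty$ gives
$$g(t-su)+(1+s)u\,g'(t)\le g(t+u),$$
which is balance at $t$. By approximation from the right, this holds at every $t$ with $g'_+(t)$ in place of $g'(t)$. Subtracting $g(t)$ and dividing by $u\downarrow0$ yields $g'_+(t)\le g'_-(t)$. Thus $f$ is Gâteaux differentiable. ∎

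## Appendix B. Additional Results

### B.1 A Sandwich Lemma

**Lemma B.1.** Let $\ell\le u$ be locally bounded functions on $X$, with $\ell$ convex. Suppose that
$$\sum_a\ell((Sx)_a)\le\sum_au(x_a)$$
for every finite tuple $x$ and every product $S$ of $(1+s)$-moves. Then the $s$-balanced functions between $\ell$ and $u$ form a nonempty convex set, compact for pointwise convergence.

*Proof.* A $1$-move is a convex combination of a $(1+s)$-move and the identity. Since $\ell$ is convex, the hypothesis extends to products of both kinds of move.

By Lemma A.3, the set in question is cut out of the compact box $\prod_{x\in X}[\ell(x),u(x)]$ by linear inequalities $I(f)\ge0$. Here $I(f)$ is the sum of $f$ before a move minus the sum after it.

Suppose the set is empty. Compactness and finite-dimensional separation give finitely many $I_j$ and weights $c_j\ge0$ such that $\sum c_jI_j$ has negative maximum on the box. After perturbing and rescaling, the $c_j$ are integers.

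Concatenate $c_j$ copies of the tuple belonging to $I_j$, for every $j$. We obtain a product of moves that turns a multiset $W+P$ into a multiset $W+P'$, where $P$ and $P'$ share no point. The maximum on the box is
$$\textstyle\sum_Pu-\sum_{P'}\ell<0.$$
Since $W$ is restored, it can be reused, so moves turn $W+mP$ into $W+mP'$. For large $m$ this contradicts the hypothesis. ∎

### B.2 Norms on Forests

By the two-constants theorem in the right half-plane slit along $[1,2]$, there is an absolute $\gamma\in(0,1/5]$ such that
$$|P(1+iy)|\le\big(\max_{[1,2]}|P|\big)^{3\gamma/2}\qquad(|y|\le3)\tag{4}$$
for every holomorphic $P$ on $\{\operatorname{Re}w>0\}$ with $|P|\le1$. Put $A=8^{1/\gamma}$ and $\kappa=1/(4A^2)$. These are absolute constants.

Given $M\ge2$ and $\varepsilon\in(0,1)$, fix an integer $L\ge2$ with
$$\sum_{d\ge0}(2M)^de^{-2\varepsilon^2d^2}\le A^{2L}.\tag{5}$$
Let $F$ be a finite forest with degrees at most $2M$. Its path metric $d$ is infinite between components. For $h:F\to\mathbb C$ and $t\ge1$, put $z=e^{-\varepsilon t}$ and
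$$Q_t(h)=\sum_{x,y}h(x)\overline{h(y)}\,z^{d(x,y)}.$$
On a component rooted at $o$, let $\hat h(v)=\sum h(x)z^{d(x,v)}$, summed over $v$ and its descendants. Comparing coefficients shows that, on this component,
$$Q_t(h)=|\hat h(o)|^2+(1-z^2)\sum_{v\ne o}|\hat h(v)|^2 .\tag{6}$$
Hence
$$|h|_k^2=\|h\|_2^2+\int_{\sqrt k}^\infty Q_t(h)\,\frac{dt}{t^2}\qquad(k\ge1)$$
defines Hilbert norms, decreasing in $k$.

A *decomposition* of $h$ is a finite sum $h=h_*+\sum h_{k,i}$, with $1\le k<L$ and $i\ge0$. Its two costs are
$$\mathsf a^2=A^{2L}\|h_*\|_2^2+\sum\big(A^k8^{-i}|h_{k,i}|_k\big)^2,\qquad \mathsf b^2=\sum\big(2^{i-k}\|h_{k,i}\|_1\big)^2 .$$
Define a seminorm by $\|h\|_F^2=\inf(\mathsf a^2+\mathsf b^2)$. It satisfies $\|h\|_F\le A^L\|h\|_2$, and $\|e_x\|_F\le2A$ for coordinate vectors. It is unchanged when each component is multiplied by a unimodular constant.

**Lemma B.2.**

1. (Non-squareness) $\|g+h\|_F^2+\|g-h\|_F^2\le(4-2\kappa)(\|g\|_F^2+\|h\|_F^2)$.
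2. (Test functional) For every vertex $o$, $\ \big|\sum_xh(x)e^{-\varepsilon^2d(o,x)^2}\big|\le25\|h\|_F$.
3. (Multipliers) Choose a path in each component. Suppose $|u|\le1$ and $u$ is constant on each connected piece left after deleting the vertices of these paths. Then $\|uh\|_F\le C_M\varepsilon^{-1/3}\|h\|_F$.
4. (Locality) For $\delta>0$ there is $R=R(\varepsilon,L,\delta)$ with the following property. If $F,F'$ are induced forests in a graph, both containing the $R$-neighbourhood of $\operatorname{supp}h$, then $\|h\|_{F'}\le(1+\delta)\|h\|_F$.

*Proof.* (1) Move the piece at $(k,i)$ to $(k,i-1)$ if $i\ge1$. Move the piece at $(k,0)$ to $(k+1,0)$, reading $(L,0)$ as $*$. Leave $h_*$ in place.

Each position receives at most two pieces. Each Hilbert cost grows by a factor at most $A$, and each $\ell^1$ cost is at least halved. So every decomposition satisfies $\|h\|_F^2\le2A^2\mathsf a^2+\mathsf b^2/2$. Averaging this with $\|h\|_F^2\le\mathsf a^2+\mathsf b^2$, with weights $\kappa$ and $1-\kappa$, gives
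$$\|h\|_F^2\le\tfrac32\mathsf a^2+(1-\kappa/2)\mathsf b^2 .$$
Apply this to the sum and difference of decompositions of $g$ and $h$. Use the parallelogram law for $\mathsf a$ and the triangle inequality for $\mathsf b$. The left side in part 1 is then at most $3(\mathsf a_g^2+\mathsf a_h^2)+(4-2\kappa)(\mathsf b_g^2+\mathsf b_h^2)$, which proves the claim.

(2) Call the functional $\Phi$. Let $\|g\|_1=1$ and $a=\sqrt k$. Put $P(w)=\sum_xg(x)e^{-\varepsilon aw\,d(o,x)}$, summed over the component of $o$.

By (6), $|P(t)|^2\le Q_{at}(g)$, so $\int_1^2|P|^2\le4a|g|_k^2$. On $[1,2]$, $P$ is $1$-Lipschitz and bounded by $1$. Therefore
$$\big(\max_{[1,2]}|P|\big)^3\le8\int_1^2|P|^2\le32a|g|_k^2.$$
The Gaussian integral gives
$$\Phi(g)=\frac a{2\sqrt\pi}\int_{\mathbb R}e^{k(1+iy)^2/4}P(1+iy)\,dy.$$
The absolute value of this weight has total mass $e^{k/4}$, of which at most $e^{-2k}$ lies on $|y|>3$. Also $e^{k/4}(32a)^{\gamma/2}\le2^{k+1}$. By (4) and homogeneity, every $g$ satisfies
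$$|\Phi(g)|\le2^{k+1}|g|_k^\gamma\|g\|_1^{1-\gamma}+e^{-2k}\|g\|_1 .$$

In a decomposition with $\mathsf a^2+\mathsf b^2\le1$ we have $|h_{k,i}|_k\le A^{-k}8^i$ and $\|h_{k,i}\|_1\le2^{k-i}$. Hence $|\Phi(h_{k,i})|\le3\cdot2^{-k-i/5}$, and these bounds sum to less than $24$. Finally, $|\Phi(h_*)|\le1$ by (5).

(3) Root a component at the end $v_0$ of its path $v_0,\dots,v_n$. Off the path, $\widehat{uh}(v)=u(v)\hat h(v)$. On the path, $\widehat{uh}(v_j)=\sum_{l\ge j}z^{l-j}c_l$, where
$$c_l=u(v_l)h(v_l)+z\sum_wu(w)\hat h(w)$$
and $w$ runs over the children of $v_l$ off the path.

Since $h(v)=\hat h(v)-z\sum_{w\text{ child of }v}\hat h(w)$, we have $\|c\|_2\le4\sqrt M\|\hat h\|_2$. By (6), the path contributes to $Q_t(uh)$ the amount
$$\sum_{l,l'}c_l\overline{c_{l'}}z^{|l-l'|}\le\frac{1+z}{1-z}\|c\|_2^2\le\frac{16M}{(1-z)^2}Q_t(h)\le\frac{64M}{\varepsilon^2}Q_t(h).$$
Thus $|uh|_k\le9\sqrt M\varepsilon^{-1}|h|_k$. Let $j$ be least with $8^j\ge9\sqrt M/\varepsilon$. Place $uh_{k,i}$ at $(k,i+j)$ and $uh_*$ at $*$. Then $\mathsf a$ does not increase, and $\mathsf b$ grows by a factor at most $2^j\le C_M\varepsilon^{-1/3}$.

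(4) Take a decomposition in $F$ with $\mathsf a^2+\mathsf b^2\le1$. Then $\sum\|h_{k,i}\|_1\le\mu:=2^{L+1}$. Let $R=w^2$ for an integer $w$, and let $U_j$ be the $jw$-neighbourhood of $\operatorname{supp}h$. For some $0\le j<w$, the pieces $h_{k,i}$ have total $\ell^1$ mass at most $\mu/w$ on $U_{j+1}\setminus U_j$.

Restrict all pieces, including $h_*$, to $U_j$. This gives a decomposition of $h$ in $F'$, and no $\ell^1$ or $\ell^2$ norm increases. On $U_j$ the two forest metrics agree unless both exceed $w$. Points outside $U_{j+1}$ are farther than $w$ from $U_j$. Since $Q_t\ge0$, each piece $g$ satisfies
$$Q_t^{F'}(g1_{U_j})\le Q_t^F(g)+2\|g\|_1\|g1_{U_{j+1}\setminus U_j}\|_1+3e^{-\varepsilon w}\|g\|_1^2 .$$
So $\mathsf a^2$ increases by at most $A^{2L}\mu^2(2/w+3e^{-\varepsilon w})$. This is below $\delta$ for large $w$. ∎

## Appendix C. Proofs

### C.1 Proof of Theorem 3.1 (Exact criterion)

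Suppose $\lambda=1+s$ is admissible for $\phi$. By Lemmas A.2 and A.3, moves do not increase $\sum_a\phi(x_a)$. Lemma A.1 then gives $\|Sx\|_{L^1}\le C(1+\|x\|_{L^r}^r)$ with $r=1+K$. Homogeneity gives condition 2.

Conversely, apply Lemma B.1 with $\ell=\|\cdot\|$ and $u=C(1+\|\cdot\|^r)$. The resulting $s$-balanced $f$ is coercive, so it has a minimizer $p_0$, and $f_{p_0}$ is coercive. By Lemmas A.1 and A.2, $f$ is a potential for which $\lambda$ is admissible.

The remaining assertions follow directly from those two lemmas. ∎

### C.2 Proof of Theorem 3.2 (UMD suffices)

Put $s=1/(4\beta^2)$. Let $x^0,\dots,x^N\in X^n$ be successive states under $(1+s)$-moves, viewed as functions on $\{1,\dots,n\}$. Let $P_i$ be the symmetric stochastic matrix that averages over the $i$-th block and fixes the other coordinates. With $d_i=(I-P_i)x^{i-1}$,
$$x^i=P_ix^{i-1}-sd_i,\qquad P_id_i=0.$$

Let $Z_0$ be uniform. Given the past, draw $Z_i$ and $Z_i'$ independently from $P_i(Z_{i-1},\cdot)$. Each $Z_i$ is uniform. Since
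$$P_i(a,b)P_i(a,b')=P_i(b,a)P_i(b,b'),$$
the same joint law arises by starting from $Z_N$ and drawing $Z_{i-1},Z_i'$ independently from $P_i(Z_i,\cdot)$. Define
$$\Sigma^+=\sum_id_i(Z_i),\qquad\Sigma'=\sum_id_i(Z_i'),\qquad\Sigma^-=\sum_id_i(Z_{i-1}).$$

At step $i$, reveal first the unordered pair $\{Z_i,Z_i'\}$ and then its order. For this filtration, the terms
$$\tfrac12\big(d_i(Z_i)+d_i(Z_i')\big),\qquad\tfrac12\big(d_i(Z_i)-d_i(Z_i')\big)\qquad(1\le i\le N)$$
are martingale differences. Changing every second sign exchanges $\Sigma^+$ and $\Sigma'$. The same argument in reversed time exchanges $\Sigma^-$ and $\Sigma'$. With norms in $L^2(X)$, we obtain
$$\|\Sigma^+\|\le\beta\|\Sigma'\|\le\beta^2\|\Sigma^-\| .$$

The function $P_ix^{i-1}$ takes the same value at $Z_{i-1}$ and $Z_i$. Hence
$$x^i(Z_i)-x^{i-1}(Z_{i-1})=-sd_i(Z_i)-d_i(Z_{i-1}).$$
Summing over $i$ gives
$$W:=x^N(Z_N)+\Sigma^-=x^0(Z_0)-s\Sigma^+ .$$
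We have $\mathbb E[W\mid Z_N]=x^N(Z_N)$. So $\|x^N\|_{L^2}\le\|W\|$ and $\|\Sigma^-\|\le2\|W\|$. Therefore
$$\|W\|\le\|x^0\|_{L^2}+2s\beta^2\|W\|=\|x^0\|_{L^2}+\tfrac12\|W\|,$$
and $\|x^N\|_{L^2}\le2\|x^0\|_{L^2}$.

Now apply Lemma B.1 with $\ell=\|\cdot\|^2$ and $u=4\|\cdot\|^2$. The resulting compact convex set is invariant under the commuting maps $f\mapsto t^{-2}f(t\,\cdot)$, $t\ne0$. The Markov–Kakutani theorem gives a common fixed point. It is convex, even and $2$-homogeneous, so it is the square of a norm. Lemmas A.1 and A.2 finish the proof. ∎

### C.3 Proof of Theorem 3.3 (Superreflexivity)

**Part 1.** Let $\phi$ be a balanced potential. Let $(\xi_j)_{j\le n}$ be a dyadic martingale in the unit ball, with increments of norm at least $\delta$. By Lemma A.1,
$$nc\,\delta^{1+K}\le\sum_j\mathbb E\,D_\phi(\xi_j,\xi_{j-1})=\mathbb E\,\phi(\xi_n)-\phi(\xi_0)\le C.$$
So $n$ is bounded, and James's criterion applies.

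**Part 2.** We construct finite-dimensional spaces that satisfy
$$\|g+h\|^2+\|g-h\|^2\le(4-\kappa)(\|g\|^2+\|h\|^2)\tag{7}$$
and in which block averaging is arbitrarily unstable.

*Step 1: parameters.* Fix a small absolute constant $\delta>0$. All constants in $O(\delta)$ below are absolute. Given $M\ge2$ and an integer $N$, put
$$\varepsilon=1/(N+1),\qquad\tau=\varepsilon^{2/5}.$$
Take $N$ large enough that $3\tau C_M\varepsilon^{-1/3}\le\delta$. Let $L$ and $R$ be as in Section B.2, and put $\eta=(\delta A^{-L})^3$. Choose integers $J$ and $m$ with
$$4A^LJ^{-1/4}\le\delta,\qquad m\ge\max\{(J+4)\eta^{-4/3},\,M^{N+2}\}.$$

Free groups are residually finite. So some finite group $\Gamma$ with $M$ generators has a $2M$-regular Cayley graph of girth greater than $m(2M+1)^R$. Call $U\subset\Gamma$ *small* if $|U|\le m$. The $R$-neighbourhood $F(U)$ of a small set induces a forest.

*Step 2: twisted local norms.* A path from $x$ to $y$ in such a forest spells a reduced word. Let $b(x,y)$ be its number of consecutive pairs $aa$ minus its number of consecutive pairs $a^{-1}a^{-1}$, summed over the generators $a$. Then $b(y,x)=-b(x,y)$.

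For $o,o',x$ in one tree, consider
$$b(o',x)-b(o',o)-b(o,x).\tag{8}$$
All pairs cancel except those centred at the median of the three points. So (8) has absolute value at most $3$. As a function of $x$, it is constant on each connected piece of the complement of the path $[o,o']$.

For each small $U$, choose a root $o$ in every component of $F(U)$, and put $\sigma_U(x)=e^{i\tau b(o,x)}$ on that component. Define a norm on $\mathbb C^\Gamma$ by
$$n_U(h)^2=\|\sigma_U1_Uh\|_{F(U)}^2+\|h\|_{4/3}^2 .$$
Then $n_U\le2A^L\|\cdot\|_{4/3}$. By Clarkson's inequality, $\ell^{4/3}$ satisfies (7) with constant $2\sqrt2$. By Lemma B.2(1), $n_U$ therefore satisfies (7) with constant $4-2\kappa$.

*Step 3: the local norms agree.* Put $U(h)=\{x:|h(x)|>\eta\|h\|_{4/3}\}$, a set of at most $\eta^{-4/3}$ points. Put $n(h)=n_{U(h)}(h)$. We claim that
$$n_U(h)=(1+O(\delta))\,n(h)\quad\text{for every small }U\supset U(h).\tag{9}$$
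We pass from $n_U$ to $n_{U(h)}$ by three replacements.

- The part of $h$ outside $U(h)$ has $\ell^2$ norm at most $\eta^{1/3}\|h\|_{4/3}$. So replacing $1_U$ by $1_{U(h)}$ changes the forest seminorm by at most $\delta\|h\|_{4/3}$.
- Replacing $F(U)$ by $F(U(h))$ then costs a factor at most $1+\delta$ in either direction, by Lemma B.2(4).
- By (8), on each component of $F(U(h))$ the ratio $\sigma_U/\sigma_{U(h)}$ is a unimodular constant times $1+3\tau u$, with $u$ as in Lemma B.2(3). The same holds for its inverse. So replacing $\sigma_U$ by $\sigma_{U(h)}$ costs a factor at most $1+3\tau C_M\varepsilon^{-1/3}\le1+\delta$.

This proves (9). The last argument also shows that changing the roots costs a factor at most $1+\delta$.

*Step 4: gluing.* The function $n$ is absolutely homogeneous and dominates $\|\cdot\|_{4/3}$. Hence
$$\|h\|=\inf\Big\{\sum_jn(h_j):h=\sum_jh_j\Big\}$$
is a norm, and $\|h\|\le n(h)$.

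If $\|h\|<1$, then $h$ is a convex combination of vectors with $n\le1$. Sample $h_1,\dots,h_J$ independently from this combination. Since $\ell^{4/3}$ has type $4/3$ with constant $1$, some sample mean $\bar h$ satisfies $\|h-\bar h\|_{4/3}\le2J^{-1/4}$.

The set $U=U(h)\cup\bigcup_jU(h_j)$ is small. By (9), $n_U(\bar h)\le1+O(\delta)$. By the choice of $J$, $n_U(h-\bar h)\le\delta$. Using (9) again, $n(h)\le1+O(\delta)$. Consequently,
$$\|h\|=(1+O(\delta))\,n_U(h)\quad\text{for every small }U\supset U(h).\tag{10}$$
One small set serves all four vectors $g,h,g+h,g-h$. So (7) holds once the absolute constant $\delta$ is small enough. Write $X_{M,N}$ for $(\mathbb C^\Gamma,\|\cdot\|)$, viewed as a real space.

*Step 5: instability.* Let $\lambda\in(1,2)$ satisfy $\rho:=\lambda/M-(\lambda-1)<0$. Consider tuples indexed by pairs $(x,a)$, where $x\in\Gamma$ and $a$ is one of the $M$ generators. Put
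$$(\mathcal Sf)(x,a)=\sum_c\Big(\frac\lambda M-(\lambda-1)1_{c=a}\Big)f(xa,c).$$
This performs a $\lambda$-move on each block $\{(v,c)\}_c$, followed by a permutation of the indices. So $\mathcal S^N$ is a product of $\lambda$-moves followed by a permutation.

Take $f(x,a)=e_{xa}$. Every entry has norm at most $3A$. The entry of $\mathcal S^Nf$ at $(x,a_0)$ is
$$h=\sum_{a_1,\dots,a_N}\ \prod_{j=1}^N\Big(\frac\lambda M-(\lambda-1)1_{a_j=a_{j-1}}\Big)\,e_{xa_0\cdots a_N}.$$
Let $U$ be the small set of all vertices on these paths, and move the root to $x$. Each endpoint is at distance $N+1=1/\varepsilon$ from $x$, and
$$b(x,xa_0\cdots a_N)=\#\{j:a_j=a_{j-1}\}.$$
The twisted sum therefore factorizes. By (10) and Lemma B.2(2),
$$\|h\|\ge c\,|1-\rho+\rho e^{i\tau}|^N=c\,\big(1+2|\rho|(1+|\rho|)(1-\cos\tau)\big)^{N/2},$$
with $c>0$ absolute. This bound holds for every entry. It tends to infinity with $N$, because $N\tau^2\sim N^{1/5}$.

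*Step 6: conclusion.* Let $X$ be the $\ell^2$-sum of all the spaces $X_{M,N}$. It is separable and inherits (7). So it is uniformly non-square and has an equivalent uniformly convex norm.

For any $\lambda\in(1,2)$, choose $M>\lambda/(\lambda-1)$. Step 5 shows that condition 2 of Theorem 3.1 fails for every $r$. Hence $\Lambda(X)=1$, and this is unaffected by renorming. ∎

### C.4 Proof of Theorem 4.1 (Convergence and cycling)

**Part 1.** Choose an admissible $1+s$, larger than $\lambda$ in the constant case. Then
$$\mathbb E\,\psi_q((1-\lambda_n)h)\le\chi\,\psi_q(h).$$
In the constant case, convexity gives $\chi=(\lambda-1)/s<1$. In the random case, Lemma A.1 gives $\chi=\pi((\bar\lambda-1)/s)^{1+K}$, and we take $\pi$ so small that $\chi<1$.

Write $y_n=\nabla\phi(G_n)=q_n+h_n$ as in Lemma A.2. By (3), $D_\phi(z,G_n)$ is a nonnegative supermartingale for each $z\in Z$, and $\sum_n\psi_{q_n}(h_n)<\infty$ almost surely.

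By coercivity, $(y_n)$ is almost surely bounded. So is $(q_n)$, by (3) with $\lambda=1$. Lemma A.1 gives $h_n\to0$, and hence $y_{n+1}-y_n\to0$. Using a countable dense subset of $Z$ and the boundedness of $(y_n)$, almost surely $D_\phi(z,G_n)$ converges for all $z\in Z$ at once.

The $y_n$ and $q_n$ lie in a translate of the finite-dimensional span of the normals, where $\psi$ is $C^1$. Let $\bar y$ be a cluster point of $(y_n)$. Since the order is cyclic and the increments vanish, $\bar z=\nabla\psi(\bar y)$ lies in every half-space. Then $D_\phi(\bar z,G_n)=\psi_{\bar y}(y_n-\bar y)$ tends to $0$ along a subsequence, hence along the whole sequence. Lemma A.1, applied to $\phi$, gives $G_n\to\bar z$.

**Part 2.** Put $s=\lambda-1$. By Lemma A.2, there are $q,h$ with $\psi_q(-sh)>\psi_q(h)$. Let $V$ be the restriction of $\psi_q$ to a two-dimensional subspace containing $h$, identified with $\mathbb R^2$. It is $C^1$, strictly convex and coercive, with its minimum at $0$.

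A *$\lambda$-step* sends $y$ to $y+\lambda(m-y)$, where $m$ minimizes $V$ on some line through $y$. Under $G=\nabla\psi(q+y)$, a nontrivial step is $T^\lambda_H$ for
$$H=\{z:\langle z-\nabla\psi(q),y-m\rangle\le0\}.$$
All these half-spaces contain $\nabla\psi(q)$. One step sends $h$ to $-sh$. It suffices to return from $-sh$ to $h$ in finitely many steps.

*A forward path.* Let $y\ne0$. Rotate the direction of the line from a tangent of the level curve at $y$ to $-y$, through their positive combinations. The result of the step moves continuously from $y$ to $-sy$ and avoids $0$. Repeating this gives a path of points reachable from $-sh$. It starts above the level $V(h)$ and ends below it.

*A backward path.* The inverse of a $\lambda$-step is a $\lambda'$-step, with $\lambda'=\lambda/s$. Fix a compact annulus $\{|V-V(h)|\le\eta\}$ that avoids $0$ and both ends of the forward path.

From a point $y$ of the annulus, perform the same rotation for $\lambda'$-steps, starting at the counterclockwise tangent. Stop when the step length first equals a small number $\ell$. The derivative of $V$ along each of these steps vanishes at $m$. By uniform continuity of $\nabla V$, the value of $V$ changes by $o(\ell)$, uniformly in $y$.

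On the annulus, $\langle y,\nabla V(y)\rangle\ge V(y)$ is bounded below. So the direction of the step is within $o(1)$ of the tangent, and $\arg y$ increases by at least $c\ell$.

Any prescribed winding is therefore achieved in $O(1/\ell)$ steps, with total change $o(1)$ in $V$. The same holds clockwise. We obtain a path inside the annulus that winds as far as we like in both directions. From each of its points, $h$ is reachable by $\lambda$-steps.

*Crossing.* Lift both paths to the coordinates $(\arg y,V(y))\in\mathbb R\times(0,\infty)$. The forward path is compact and crosses the strip $|V-V(h)|\le\eta$ from top to bottom. The backward path crosses an arbitrarily long part of that strip from left to right. They intersect, which closes the cycle.

**Part 3.** Suppose (1) holds in expectation, and choose $s\in(0,1)$ with $\pi=\mathbb P(\lambda\ge1+s)>0$. Convexity and the equality case of (3) give
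$$\psi_q(-\pi sh)\le\pi\,\psi_q(-sh)\le\mathbb E\,\psi_q((1-\lambda)h)\le\psi_q(h).$$
So $1+\pi s$ is admissible, a contradiction. ∎

### C.5 Proof of Theorem 5.1 (Interpolation spaces and lattices)

Let $P$ average over a block, and put
$$S(w)=P-\tan^2(\pi w/4)(I-P).$$
This is a bounded holomorphic matrix function on the strip $0\le\operatorname{Re}w\le1$.

On $\operatorname{Re}w=0$ it is a convex combination of $P$ and $I$, so it contracts $\ell_2^n(X_0)$. On $\operatorname{Re}w=1$ it is unitary, so it contracts $\ell_2^n(\mathcal H)$. By Stein interpolation, $S(\theta)$ contracts $\ell_2^n([X_0,\mathcal H]_\theta)$.

Now $S(\theta)$ is the move with $\lambda=\sec^2(\pi\theta/4)$. Lemmas A.1–A.3 show that this $\lambda$ is admissible for $\|\cdot\|^2$. The statement on lattices follows from Pisier's theorem and Theorem 3.3(1). ∎

### C.6 Proof of Theorem 5.2 (Lebesgue spaces)

If $|t|^p$ is $s$-balanced, then so is $\|\cdot\|_p^p$, by integration.

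Suppose it is not. By Lemma A.3 there is $g\in\mathbb R^n$ with $\|Sg\|_p>\|g\|_p$, where $S$ is the $(1+s)$-move on the full block. For $a\in\mathbb Z_n^k$, put
$$x_a=\Big(\prod_{j=1}^kg(a_j+c_j)\Big)_{c\in\mathbb Z_n^k}\in\ell^p(\mathbb Z_n^k)\subset L^p .$$
Perform moves along all lines parallel to the first axis, then the second, and so on. This replaces $g$ by $Sg$ in every factor. Every entry has norm $\|g\|_p^k$ before and $\|Sg\|_p^k$ after. Letting $k\to\infty$ violates condition 2 of Theorem 3.1.

For $p=4$, homogeneity reduces balance to
$$s^2(6-4sh+s^2h^2)\le6+4h+h^2\qquad(h\in\mathbb R).$$
The discriminant condition is $2(1+s^3)^2\le3(1-s^4)(1-s^2)$. This is equivalent to $s+1/s\ge1+\sqrt3$, which gives the stated value. The case $p=4/3$ follows from $\Lambda(X)=\Lambda(X^*)$. ∎
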